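# A Short Proof of Weak Convergence for Optimal Transport Bounds with Potential Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moments of the joint distribution of potential outcomes can be bounded by optimal transport. Ober-Reynolds (2023) estimates such bounds under noncompliance and proves that the estimators converge in distribution at rate $\sqrt n$, with a normal limit when the dual solutions are suitably unique. This paper gives a short proof of that theorem, for the same estimators and under the same assumptions. The dual functions have uniformly bounded variation, and this one property yields both the empirical process limit and the required compactness, for Lipschitz and indicator costs alike. I also reprove the accompanying identification result, which needs a correction at one endpoint.

**Keywords:** potential outcomes, partial identification, optimal transport, bounded variation, delta method

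## 1 Introduction

An experiment reveals one potential outcome per unit. It can determine the distribution of each outcome, but not how the two are paired. Parameters such as the variance of treatment effects, or the share of units that gain from treatment, can therefore only be bounded.

Ober-Reynolds (2023), henceforth OR, writes these bounds as values of optimal transport problems in the model of Imbens and Angrist (1994) and estimates them through the dual problem. The main theorem of OR (section 5.1.1 there) makes three claims. The estimator is a Hadamard directionally differentiable map of the empirical distribution, it converges in distribution, and its limit is normal under a uniqueness condition. In this paper I prove that theorem from three observations.

1. A supremum is convex and Lipschitz, so it has a derivative in every direction. No tangent sets need to be tracked.
2. The dual functions have uniformly bounded variation. Integration by parts then reduces the empirical process to that of a single real random variable. Helly's theorem makes the dual feasible set compact under convergence at *every* point, which automatically preserves the constraints.
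3. A closed linear restriction obeyed by the population and empirical distributions is obeyed throughout the support of the Gaussian limit. This gives linearity of the derivative without calculating it.

The argument uses no entropy bounds, VC theory, Donsker permanence theorems, or $L_2$ semimetrics. In particular, it removes the two completeness proofs in OR, which repair $L_2$ limits on null sets, one class of costs at a time.

This paper draws on a large literature on the directional delta method (Shapiro, 1990, 1991; Fang and Santos, 2019). Differentiability of a supremum is due to Danskin (1967) for compact index sets; see Römisch (2004) and Cárcamo et al. (2020) for arbitrary ones. The general results express the derivative through approximate maximizers, which must still be linked to the exact maximizers in the uniqueness condition. The Donsker property of functions of bounded variation is also classical (Dudley, 1992; van der Vaart, 1998, example 19.11). None of these tools is new. The contribution is to arrange them so that most of the original verification becomes unnecessary.

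The closest work on empirical optimal transport is Hundrieser et al. (2022), who combine the delta method with the Arzelà–Ascoli theorem and entropy bounds. Their results concern continuous costs and probability measures. Here the cost may be discontinuous, and the estimated marginals are signed measures. Goldfeld et al. (2022) give a general framework that takes the Donsker property and a directional derivative as inputs. Fan and Park (2010) and Firpo et al. (2021) study inference on the explicit bounds available for indicator costs. The use of the portmanteau theorem behind the third observation appears in both OR and Hundrieser et al. (2022). I also use it to obtain continuity of the Gaussian limit.

Section 2 states the assumptions, and section 3 gives the two facts about optimal transport that are needed. Section 4 treats identification. Section 5 defines the estimators and states the main theorem, and section 6 concludes. Proofs are in the appendix and use no result of OR.

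## 2 Setting and parameter class

The assumptions and estimators below are those of OR.

### 2.1 Setting

The potential outcomes $Y_1,Y_0$ take values in a Borel set $\mathcal Y\subseteq\mathbb R$. The instrument $Z$ and potential treatments $D_1,D_0$ are binary, and the covariate $X$ lies in a finite set $\mathcal X$. One observes $(Y,D,Z,X)\sim P$, where
$$D=ZD_1+(1-Z)D_0,\qquad Y=DY_1+(1-D)Y_0 .$$

**Assumption 1** (Setting). *The observations are i.i.d. from $P$, and*

1. $(Y_1,Y_0,D_1,D_0)\perp Z\mid X$,
2. $D_1\ge D_0$ *almost surely,*
3. $P(D_1>D_0,X=x)>0$ *and* $P(X=x,Z=z)>0$ *for all $x,z$.*

Call a unit a complier if $D_1>D_0$. Let $P_{d\mid x}$ be the distribution of $Y_d$ among compliers with $X=x$, and let $s_x=P(X=x\mid D_1>D_0)$.

**Lemma 2.1** (Abadie, 2003). *Under assumption 1, if $f(Y)$ is integrable then*
$$
\begin{aligned}
&E[f(Y)\mathbb 1\{D=d\}\mid X=x,Z=d]-E[f(Y)\mathbb 1\{D=d\}\mid X=x,Z=1-d]\\
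&\qquad=P(D_1>D_0\mid X=x)\,P_{d\mid x}(f).
\end{aligned}
$$

Here and below $Q(f)=\int f\,dQ$. Taking $f=1$ identifies $P(D_1>D_0\mid X=x)$, so $P$ determines both $P_{d\mid x}$ and $s_x$.

### 2.2 Parameter class

The parameter is $\gamma=g(\theta,\eta)\in\mathbb R$, where
$$\theta=E[c(Y_1,Y_0)\mid D_1>D_0],\qquad \eta=E[(\eta_1(Y_1),\eta_0(Y_0))\mid D_1>D_0].$$
The functions $g$, $c$ and $\eta_d:\mathcal Y\to\mathbb R^{K_d}$ are known.

**Assumption 2** (Cost function). *One of the following holds.*

*(i) $\mathcal Y$ is compact and $c$ is Lipschitz, with constant $\lambda$.*

*(ii) $c(y_1,y_0)=\mathbb 1\{y_1-y_0\le\delta\}$ for a known $\delta$, and each $P_{d\mid x}$ has a continuous cdf.*

**Assumption 3** (Function of moments). *$E\|\eta_d(Y)\|^2<\infty$ for $d=0,1$, the function $g(\cdot,\eta)$ is continuous, and*
$$g^L(t^L,t^H,e)=\min_{t\in[t^L,t^H]}g(t,e),\qquad g^H(t^L,t^H,e)=\max_{t\in[t^L,t^H]}g(t,e)$$
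*are continuously differentiable at $(\theta^L,\theta^H,\eta)$, with $\theta^L,\theta^H$ as in (1) below.*

The last condition presupposes that $g^L$ and $g^H$ are defined on a neighborhood of that point, including when $\theta^L=\theta^H$.

## 3 Optimal Transport

Define two costs $c_L,c_H$, a constant $\kappa$, and two classes of functions on $\mathcal Y$ as follows.

- In case (i), $c_L=c$, $c_H=-c$ and $\kappa=0$. The classes $\mathcal F_c$ and $\mathcal F_c^c$ consist of the $\lambda$-Lipschitz functions with values in $[-\|c\|_\infty,\|c\|_\infty]$ and $[-2\|c\|_\infty,0]$, respectively.
- In case (ii), $c_L=\mathbb 1\{y_1-y_0<\delta\}$, $c_H=\mathbb 1\{y_1-y_0>\delta\}$ and $\kappa=1$. The classes are $\mathcal F_c=\{\mathbb 1_I\}$ and $\mathcal F_c^c=\{\mathbb 1_I-1\}$, where $I$ ranges over all intervals, possibly empty or unbounded.

In both cases $c_L\le c=\kappa-c_H$. Let $\Pi(P_1,P_0)$ be the set of couplings of two distributions on $\mathcal Y$. For $b\in\{L,H\}$, the transport cost and the restricted dual feasible set are
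$$OT_b(P_1,P_0)=\inf_{\pi\in\Pi(P_1,P_0)}\pi(c_b),$$
$$A_b=\{(\varphi,\psi)\in\mathcal F_c\times\mathcal F_c^c:\ \varphi(y_1)+\psi(y_0)\le c_b(y_1,y_0)\text{ for all }y_1,y_0\in\mathcal Y\}.$$

**Lemma 3.1** (Duality). *For any distributions $P_1,P_0$ on $\mathcal Y$, the infimum defining $OT_b$ is attained, and*
$$OT_b(P_1,P_0)=\sup_{(\varphi,\psi)\in A_b}P_1(\varphi)+P_0(\psi).$$
*In case (ii), if $P_0$ has a continuous cdf, then also $\inf_{\pi\in\Pi(P_1,P_0)}\pi(c)=OT_L(P_1,P_0)$.*

The next lemma contains everything the asymptotic analysis needs to know about the dual functions. Write $\mathrm{TV}(f)$ for the total variation of $f$ on $\mathbb R$.

**Lemma 3.2** (Bounded variation and compactness).

*(a) There is $K<\infty$ such that every $f\in\mathcal F_c\cup\mathcal F_c^c$ extends to $\mathbb R$ with $\|f\|_\infty+\mathrm{TV}(f)\le K$.*

*(b) $A_b$ is nonempty, and every sequence in $A_b$ has a subsequence converging pointwise to an element of $A_b$.*

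## 4 Identification

Define the bounds
$$\theta^L=\sum_x s_x\,OT_L(P_{1\mid x},P_{0\mid x}),\qquad \theta^H=\sum_x s_x\big(\kappa-OT_H(P_{1\mid x},P_{0\mid x})\big),\tag{1}$$
and let $\gamma^b=g^b(\theta^L,\theta^H,\eta)$ for $b\in\{L,H\}$. The identified sets $\Theta_I$ and $\Gamma_I$ collect the values of $\theta$ and $\gamma$ over all models that satisfy the assumptions and generate $P$.

**Theorem 4.1** (Identification). *Suppose assumptions 1, 2 and 3 hold. In case (i), $\Theta_I=[\theta^L,\theta^H]$ and $\Gamma_I=[\gamma^L,\gamma^H]$. In case (ii), $\Theta_I$ is either $[\theta^L,\theta^H]$ or $(\theta^L,\theta^H]$, and $\Gamma_I$ is an interval with closure $[\gamma^L,\gamma^H]$.*

*Remark 4.1* (The lower endpoint). Theorem 4.1 of OR states that $\Gamma_I=[\gamma^L,\gamma^H]$ in case (ii) as well. This holds only up to closure. Let $D=Z$, let $X$ be constant, let both outcomes be uniform on $[0,1]$, and take $\delta=0$ and $\gamma=\theta$. The coupling $Y_1=Y_0$ shows that $\theta^L=0$. But $\theta=0$ would require $Y_1>Y_0$ almost surely, which is impossible because the means are equal.

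The proof in OR asserts that an optimal coupling can charge the line $y_1-y_0=\delta$ at only one point, whereas this coupling is concentrated on that line. Up to a reflection, this is example 12 of Zhang and Richardson (2024), who take it from Nelsen (2006) and study attainment in detail. The values of the bounds, and hence the estimation theory, are unaffected.

## 5 Estimators

Let $\mathbb 1_{d,x,z}$, $\mathbb 1_{x,z}$ and $\mathbb 1_x$ be the indicators of $\{D=d,X=x,Z=z\}$, $\{X=x,Z=z\}$ and $\{X=x\}$. Let $\mathcal Y_{d,x}$ be the support of $Y$ given $D=d,X=x$. Form $\tilde{\mathcal F}_1$ by adding the coordinates of $\eta_1$ to $\mathcal F_c$, and $\tilde{\mathcal F}_0$ by adding those of $\eta_0$ to $\mathcal F_c^c$. The class $\mathcal F$ consists of the three kinds of indicators together with all functions
$$\mathbb 1_{d,x,z}\,f(Y),\qquad \mathbb 1_{d,x,z}\,\mathbb 1\{Y\in\mathcal Y_{d,x}\}\,f(Y),\qquad f\in\tilde{\mathcal F}_d .$$
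Both $P$ and the empirical distribution $\mathbb P_n$ belong to $\ell^\infty(\mathcal F)$, the space of bounded functions on $\mathcal F$ with the supremum norm.

For $G\in\ell^\infty(\mathcal F)$ and $f\in\tilde{\mathcal F}_d\cup\{1\}$, lemma 2.1 suggests defining
$$N_{d,x}(G)(f)=\frac{G(\mathbb 1_{d,x,d}f)}{G(\mathbb 1_{x,d})}-\frac{G(\mathbb 1_{d,x,1-d}f)}{G(\mathbb 1_{x,1-d})},$$
$$G_{d\mid x}(f)=\frac{N_{d,x}(G)(f)}{N_{d,x}(G)(1)},\qquad s_x(G)=\frac{N_{1,x}(G)(1)\,G(\mathbb 1_x)}{\sum_{x'}N_{1,x'}(G)(1)\,G(\mathbb 1_{x'})}.\tag{2}$$
The dual objective and its value are
$$J_x(G)(\varphi,\psi)=G_{1\mid x}(\varphi)+G_{0\mid x}(\psi),\qquad V_{b,x}(G)=\sup_{a\in A_b}J_x(G)(a).$$
Finally, let
$$T(G)=(g^L,g^H)\Big(\sum_x s_x(G)\,\big(V_{L,x}(G),\ \kappa-V_{H,x}(G),\ G_{1\mid x}(\eta_1),\ G_{0\mid x}(\eta_0)\big)\Big).\tag{3}$$

By assumption 1 and lemma 2.1, every denominator in (2) is positive at $P$. Thus $T$ is defined on a neighborhood of $P$. Set it to zero wherever the formulas are undefined. The estimators are $(\hat\gamma^L,\hat\gamma^H)=T(\mathbb P_n)$, and lemmas 2.1 and 3.1 give
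$$T(P)=(\gamma^L,\gamma^H).\tag{4}$$

### 5.1 Asymptotic analysis

A map $\phi$ between Banach spaces is *Hadamard directionally differentiable* at $u$, tangentially to a set $\mathbb D_0$, if there is a continuous map $\phi'_u$ on $\mathbb D_0$ such that
$$\frac{\phi(u+t_nh_n)-\phi(u)}{t_n}\to\phi'_u(h)\quad\text{whenever } t_n\downarrow0 \text{ and } h_n\to h\in\mathbb D_0 .$$
When $\mathbb D_0$ is the whole space, I simply say *directionally differentiable*.

Let $\Psi_{b,x}$ be the set of maximizers of $J_x(P)$ over $A_b$. The next assumption is used only for normality.

**Assumption 4** (Uniqueness). *For each $b$ and $x$, and any $(\varphi,\psi),(\tilde\varphi,\tilde\psi)\in\Psi_{b,x}$, there is $s\in\mathbb R$ such that, $P$-almost surely,*
$$\mathbb 1_{\mathcal Y_{1,x}}\,(\varphi-\tilde\varphi-s)=0\qquad\text{and}\qquad\mathbb 1_{\mathcal Y_{0,x}}\,(\psi-\tilde\psi+s)=0 .$$

**Theorem 5.1** (Weak convergence). *Suppose assumptions 1, 2 and 3 hold. Then $\sqrt n(\mathbb P_n-P)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight, centered Gaussian process $\mathbb G$. The map $T$ is Hadamard directionally differentiable at $P$ tangentially to all of $\ell^\infty(\mathcal F)$, and*
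$$\sqrt n\big((\hat\gamma^L,\hat\gamma^H)-(\gamma^L,\gamma^H)\big)\xrightarrow{L}T'_P(\mathbb G).$$
*If assumption 4 holds as well, then $T'_P$ is linear on the support of $\mathbb G$, and $T'_P(\mathbb G)$ is a centered bivariate normal vector.*

This contains the theorem of OR, which asserts differentiability tangentially to the support of $\mathbb G$. As in OR, continuity of the cdfs in assumption 2 (ii) is not needed for this result.

*Remark 5.1* (The normal limit). Under assumption 4, the proof shows that the estimator has the same limit as an infeasible one that fixes each dual pair at a population solution. That estimator is a differentiable function of finitely many sample means.

## 6 Conclusion

The limit theory for these optimal transport bounds follows from convexity of the supremum and bounded variation of the dual functions. Once lemmas 3.1 and 3.2 are established, the proof never again distinguishes Lipschitz from indicator costs. The only empirical process limit it takes as given is Donsker's theorem for distribution functions on the line.

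## A Appendix: identification

**Proof of lemma 2.1.** Instrument independence gives
$$E[f(Y)\mathbb 1\{D=d\}\mid X=x,Z=z]=E[f(Y_d)\mathbb 1\{D_z=d\}\mid X=x].$$
Subtract the case $z=1-d$ from the case $z=d$. By monotonicity, almost surely
$$\mathbb 1\{D_d=d\}-\mathbb 1\{D_{1-d}=d\}=D_1-D_0=\mathbb 1\{D_1>D_0\}.\qquad\square$$

**Proof of theorem 4.1.**

1. *Every family of couplings is possible.* Take any $\pi_x\in\Pi(P_{1\mid x},P_{0\mid x})$ for $x\in\mathcal X$. Starting from the true model, redraw the outcomes of compliers with $X=x$ from $\pi_x$, independently of $Z$, and change nothing else. The assumptions still hold. A complier with $Z=z$ reveals only $Y_z$, whose distribution given $X$ is unchanged, so $P$ is unchanged.

   Conversely, lemma 2.1 shows that all models generating $P$ share $P_{d\mid x}$, $s_x$ and $\eta$. Hence $\Gamma_I=g(\Theta_I,\eta)$, where $\Theta_I$ is the convex set
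   $$\Theta_I=\Big\{\sum_x s_x\pi_x(c):\ \pi_x\in\Pi(P_{1\mid x},P_{0\mid x})\Big\}.$$

2. *Endpoints.* Since $c=\kappa-c_H$, lemma 3.1 gives $\max\Theta_I=\theta^H$. It also gives $\inf\Theta_I=\theta^L$, with attainment in case (i). This proves the claims about $\Theta_I$. Those about $\Gamma_I$ follow because $g(\cdot,\eta)$ is continuous and maps $[\theta^L,\theta^H]$ onto $[\gamma^L,\gamma^H]$. $\square$

## B Appendix: properties of optimal transport

This appendix uses two classical results.

- **Kantorovich duality** (Villani, 2003, theorem 1.3). For a continuous cost $c$ on a product of compact metric spaces, the transport infimum is attained. It equals the supremum of $P_1(\varphi)+P_0(\psi)$ over continuous pairs with $\varphi(y_1)+\psi(y_0)\le c(y_1,y_0)$ everywhere.
- **Helly's selection theorem** (Natanson, 1955, chapter VIII). A sequence of functions on $\mathbb R$ with $\sup_k(\|f_k\|_\infty+\mathrm{TV}(f_k))<\infty$ has a subsequence that converges at every point. (The version for $\mathbb R$ follows from the one for compact intervals by diagonalization.)

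### B.1 Duality

Case (i) below is the usual $c$-transform argument (Villani, 2003, remark 1.13), which OR also uses. Case (ii) recovers the bounds of Makarov (1982) and Rüschendorf (1982), using the extremal coupling of Frank et al. (1987) written for a difference.

**Proof of lemma 3.1.** Integrating the constraint gives $P_1(\varphi)+P_0(\psi)\le\pi(c_b)$ for every $(\varphi,\psi)\in A_b$ and every coupling $\pi$. It remains to show that some coupling attains the dual value.

1. *Case (i).* By Kantorovich duality, it suffices to replace any continuous feasible pair $(\varphi,\psi)$ by an element of $A_b$ without lowering the objective. First replace $\psi$ by $\min_{y_1}\{c_b(y_1,\cdot)-\varphi(y_1)\}$. This function is $\lambda$-Lipschitz, and any two of its values differ by at most $2\|c\|_\infty$. Next add opposite constants to $\varphi$ and $\psi$ so that $\max\psi=0$. Then $\psi\in\mathcal F_c^c$.

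   Finally replace $\varphi$ by $\min_{y_0}\{c_b(\cdot,y_0)-\psi(y_0)\}$, which is also $\lambda$-Lipschitz. It is at least $-\|c\|_\infty$ because $\psi\le0$, and at most $\|c\|_\infty$ because $\psi$ vanishes somewhere. Thus $\varphi\in\mathcal F_c$. Each operation preserves feasibility and none lowers the objective.

2. *Case (ii), $b=L$.* Let $F_1,F_0$ be the cdfs of $S_1=Y_1$ and $S_0=Y_0+\delta$, and let $Q_1,Q_0$ be their quantile functions. Put $m=\sup_y\{F_1(y)-F_0(y)\}\in[0,1]$. The pair
   $$\varphi(y_1)=\mathbb 1\{y_1\le y\},\qquad\psi(y_0)=-\mathbb 1\{y_0+\delta\le y\}$$
   belongs to $A_L$ and has objective $F_1(y)-F_0(y)$. So the dual value is at least $m$.

   For $r\in[m,1]$ and $U$ uniform on $(0,1)$, consider the coupling $S_1=Q_1(U)$, $S_0=Q_0((U-r)\bmod 1)$. On the event $U>r$,
   $$F_0(S_1)\ge F_1(S_1)-m\ge U-m\ge U-r,\tag{5}$$
   and therefore $S_1\ge Q_0(U-r)=S_0$. With $r=m$, this coupling has cost $\Pr(S_1<S_0)\le m$.

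3. *Case (ii), $b=H$.* Exchange the roles of $S_1$ and $S_0$ in step 2. The corresponding dual pairs are $(\mathbb 1\{y_1>y\},-\mathbb 1\{y_0+\delta>y\})\in A_H$, with objective $F_0(y)-F_1(y)$.

4. *The last claim.* Since $c_L\le c\le1$, we have $m\le\inf_\pi\pi(c)\le 1$, which settles the case $m=1$. Otherwise take $r\in(m,1)$ in step 2, so that the last inequality in (5) is strict. If $F_0$ is continuous, then $F_0(S_0)=U-r$ on $\{U>r\}$, and hence $S_1>S_0$ there. Thus $\Pr(S_1\le S_0)\le r$. Let $r\downarrow m$. $\square$

### B.2 Compactness

**Proof of lemma 3.2.** (a) In case (i), interpolate $f$ linearly across the gaps of $\mathcal Y$ and hold it constant beyond the endpoints. Then $K=2\|c\|_\infty+\lambda\operatorname{diam}\mathcal Y$ works. In case (ii), use $\mathbb 1_I$ or $\mathbb 1_I-1$ on all of $\mathbb R$, and take $K=3$.

(b) $A_b$ contains the constant pair $(-\|c\|_\infty,0)$ in case (i) and $(0,0)$ in case (ii). By (a) and Helly's theorem, any sequence in $A_b$ has a subsequence whose extensions converge at every point. Pointwise limits preserve bounds, Lipschitz constants, and the inequality $\varphi(y_1)+\psi(y_0)\le c_b(y_1,y_0)$.

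A pointwise limit of interval indicators $\mathbb 1_{I_k}$ is also an interval indicator. It takes values in $\{0,1\}$, and if it equals one at two points, then $I_k$ eventually contains the segment between them. The limit pair therefore lies in $A_b$. $\square$

### B.3 Directional differentiability

Call $v\in\ell^\infty(A_b)$ *continuous* if $v(a_n)\to v(a)$ whenever $a_n\to a$ pointwise in $A_b$. By lemma 3.2 (b), such a function attains its maximum. Part (b) of the next lemma is Danskin's formula.

**Lemma B.1.** *Let $\sigma(v)=\sup_{a\in A_b}v(a)$ for $v\in\ell^\infty(A_b)$.*

*(a) $\sigma$ is directionally differentiable at every $v$.*

*(b) If $v$ and $k$ are continuous, then $\sigma'_v(k)=\max\{k(a):a\in\arg\max v\}$.*

*Proof.* Let $q_t(k)=(\sigma(v+tk)-\sigma(v))/t$ for $t>0$.

(a) The map $\sigma$ is convex and 1-Lipschitz. So $q_t(k)$ is nondecreasing in $t$ and bounded, and it has a limit $\sigma'_v(k)$ as $t\downarrow0$. Each $q_t$ is 1-Lipschitz in $k$. Hence $\sigma'_v$ is continuous, and $q_{t_n}(k_n)\to\sigma'_v(k)$ whenever $t_n\downarrow0$ and $k_n\to k$.

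(b) Let $a_t$ maximize $v+tk$. For every maximizer $a$ of $v$,
$$k(a)\le q_t(k)\le k(a_t).$$
Along some sequence $t\downarrow0$, $a_t$ converges pointwise to an $a_0\in A_b$. Since $v(a_t)\ge\sigma(v)-2t\|k\|_\infty$, the point $a_0$ maximizes $v$. Passing to the limit gives $k(a)\le\sigma'_v(k)\le k(a_0)$. $\square$

## C Appendix: weak convergence

Weak convergence is in the sense of van der Vaart and Wellner (1996). I use their portmanteau and continuous mapping theorems (1.3.4 and 1.3.6), along with three standard results.

- **Donsker's theorem** (van der Vaart, 1998, theorem 19.3). For i.i.d. real random variables with any cdf $F$ and empirical cdf $F_n$, the process $\sqrt n(F_n-F)$ converges weakly to a tight limit in $D[-\infty,\infty]$ with the supremum norm.
- **Tightness criterion** (van der Vaart and Wellner, 1996, theorem 1.5.4 and lemma 1.4.3). A sequence in $\ell^\infty(\mathcal F)$ converges weakly to a tight limit if and only if it is asymptotically tight and its finite-dimensional marginals converge weakly. Two asymptotically tight sequences are jointly asymptotically tight.
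- **Delta method** (Shapiro, 1991, theorem 2.1; Fang and Santos, 2019, theorem 2.1). Suppose a map $\phi$ between Banach spaces is directionally differentiable at $u$, and $\sqrt n(u_n-u)\xrightarrow{L}\mathbb U$ with $\mathbb U$ tight. Then $\sqrt n(\phi(u_n)-\phi(u))\xrightarrow{L}\phi'_u(\mathbb U)$.

Assumptions 1, 2 and 3 hold throughout, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$.

### C.1 Verifying the Donsker condition

**Lemma C.1.** *$\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight, centered Gaussian process $\mathbb G$.*

*Proof.*

1. *Code each observation as a real number.* Label the cells $(d,x,z)$ by distinct integers $j(d,x,z)$. Let $\rho:\mathbb R\to(0,1)$ be an increasing bijection, and set
   $$W=j(D,X,Z)+\rho(Y),\qquad\alpha_n(t)=\sqrt n(\mathbb P_n-P)(\mathbb 1\{W\le t\}).$$
   Take $f\in\mathcal F_c\cup\mathcal F_c^c$, extended as in lemma 3.2, and a cell with label $j$. Then $\mathbb 1_{d,x,z}f(Y)=u(W)$, where $u(w)=f(\rho^{-1}(w-j))$ on $(j,j+1)$ and $u=0$ elsewhere. Moreover, $\mathrm{TV}(u)\le 2K$.

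2. *Integrate by parts.* The function $w\mapsto u(w-)$ is left-continuous, has variation at most $2K$, and vanishes for large $w$. It therefore equals $\mu([w,\infty))$ for a signed measure $\mu$ with $|\mu|(\mathbb R)\le2K$. Writing $\Delta u(t)=u(t)-u(t-)$, we have $\sum_t|\Delta u(t)|\le2K$ and
   $$u(w)=\int\mathbb 1\{w\le t\}\,\mu(dt)+\sum_t\Delta u(t)\,\mathbb 1\{w=t\}.$$
   By Fubini's theorem,
   $$\mathbb G_n(\mathbb 1_{d,x,z}f)=\int\alpha_n\,d\mu+\sum_t\Delta u(t)\,\Delta\alpha_n(t).\tag{6}$$
   The right side is a linear functional of $\alpha_n$ with norm at most $6K$. With probability one, $Y_i\in\mathcal Y_{D_i,X_i}$ for all $i$. On that event, inserting the factor $\mathbb 1\{Y\in\mathcal Y_{d,x}\}$ leaves the left side of (6) unchanged for every $f$.

3. *Pass to the limit.* Let $\mathcal F^\circ\subseteq\mathcal F$ collect the functions just treated, with or without that factor. Almost surely, the restriction of $\mathbb G_n$ to $\mathcal F^\circ$ is the image of $\alpha_n$ under a fixed bounded linear map into $\ell^\infty(\mathcal F^\circ)$. By Donsker's theorem and continuous mapping, it converges weakly to a tight limit.

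   The set $\mathcal F\setminus\mathcal F^\circ$ is finite, and every function in $\mathcal F$ is square integrable. The multivariate central limit theorem and the tightness criterion finish the proof. $\square$

### C.2 Support of the weak limit

Let $\mathbb L$ be the linear space of all $h\in\ell^\infty(\mathcal F)$ with the following two properties.

- **(L1)** $h(f_k)\to h(f)$ whenever $f_k,f\in\mathcal F$ are uniformly bounded and $f_k\to f$ pointwise.
- **(L2)** $h(f_1)-h(f_2)=s\,h(f_3)$ whenever $f_1,f_2,f_3\in\mathcal F$, $s\in\mathbb R$, and $f_1-f_2=sf_3$ holds $P$-almost surely.

**Lemma C.2.** *$\mathbb L$ contains $P$ and the support of $\mathbb G$.*

*Proof.* Fix one convergent sequence in (L1), or one relation in (L2). The elements $h$ satisfying that single condition form a linear subspace $C$, which is closed in the supremum norm. It contains $P$, by dominated convergence in the case of (L1), and it contains $\mathbb P_n$ almost surely.

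Thus $\mathbb G_n\in C$ almost surely, and the portmanteau theorem gives $\Pr(\mathbb G\in C)=1$. A closed set of probability one contains the support. The support therefore lies in every such $C$, and hence in their intersection $\mathbb L$. $\square$

### C.3 The map $T$

**Proof of theorem 5.1.**

1. *Directional differentiability.* By (2), $J_x(G)\in\ell^\infty(A_b)$ is a sum of four terms. Each is a bounded linear function of $G$, such as $(\varphi,\psi)\mapsto G(\mathbb 1_{1,x,z}\varphi)$, times a rational function of finitely many coordinates of $G$ whose denominator is nonzero at $P$. By the product rule, $J_x$ is Fréchet differentiable at $P$. Call its derivative $\dot J_x$.

   Directional differentiability obeys the chain rule, because the difference quotients of the inner map form a convergent sequence of directions for the outer map. By lemma B.1 (a), $V_{b,x}=\sigma\circ J_x$ is therefore directionally differentiable at $P$, with
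   $$V'_{b,x}(h)=\sigma'_{J_x(P)}\big(\dot J_x(h)\big).\tag{7}$$

   Now write (3) as $T(G)=\Xi(V(G),R(G))$. Here $V$ lists the $V_{b,x}$, and $R$ lists the $s_x(G)$ and $G_{d\mid x}(\eta_d)$, which are rational in finitely many coordinates of $G$. The map $\Xi$ is a polynomial map followed by $(g^L,g^H)$. By assumption 3 it has a Jacobian $\dot\Xi$ at $(V(P),R(P))$. Hence $T$ is directionally differentiable at $P$, with
   $$T'_P(h)=\dot\Xi\,\big(V'(h),\dot R(h)\big).\tag{8}$$

2. *Convergence in distribution.* Apply the delta method, using lemma C.1, step 1 and (4).

3. *The derivative on $\mathbb L$.* Let $h\in\mathbb L$. By lemma C.2, $P+th\in\mathbb L$ for all $t$. By (L1) and (2), $J_x(G)$ is continuous on $A_b$ for every $G\in\mathbb L$ near $P$. So is the uniform limit
   $$\dot J_x(h)=\lim_{t\downarrow0}\frac{J_x(P+th)-J_x(P)}{t}.\tag{9}$$
   Thus $\Psi_{b,x}$ is nonempty, and (7) and lemma B.1 (b) give
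   $$V'_{b,x}(h)=\max_{a\in\Psi_{b,x}}\dot J_x(h)(a).\tag{10}$$

4. *Linearity and normality.* Suppose assumption 4 holds. Take $(\varphi,\psi),(\tilde\varphi,\tilde\psi)\in\Psi_{b,x}$, with associated constant $s$. Since $Y\in\mathcal Y_{D,X}$ almost surely, for each $z$ we have, $P$-almost surely,
   $$\mathbb 1_{1,x,z}\varphi-\mathbb 1_{1,x,z}\tilde\varphi=s\,\mathbb 1_{1,x,z},\qquad\mathbb 1_{0,x,z}\psi-\mathbb 1_{0,x,z}\tilde\psi=-s\,\mathbb 1_{0,x,z}.$$
   For $G\in\mathbb L$ near $P$, (L2) and (2) then give
   $$G_{1\mid x}(\varphi)-G_{1\mid x}(\tilde\varphi)=s,\qquad G_{0\mid x}(\psi)-G_{0\mid x}(\tilde\psi)=-s.$$
   So $J_x(G)$ is constant on $\Psi_{b,x}$. By (9), the same holds for $\dot J_x(h)$ when $h\in\mathbb L$.

   Fix any $a_{b,x}\in\Psi_{b,x}$. Then (10) becomes $V'_{b,x}(h)=\dot J_x(h)(a_{b,x})$, a linear function of finitely many coordinates of $h$. By (8), there are $f_1,\dots,f_p\in\mathcal F$ and $\beta_1,\dots,\beta_p\in\mathbb R^2$ such that
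   $$T'_P(h)=\sum_{i=1}^p\beta_i\,h(f_i)\qquad\text{for all }h\in\mathbb L.$$
   By lemma C.2, $T'_P$ is linear on the support of $\mathbb G$. That support has probability one because $\mathbb G$ is tight. Hence $T'_P(\mathbb G)=\sum_i\beta_i\mathbb G(f_i)$ almost surely, and this is a centered bivariate normal vector. $\square$
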